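# Wait-and-Judge Certification of Neural ODEs without Exact Support Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*— The generalization guarantee of Yang, Jia, Zhang and Jin for barrier-certified neural ODEs requires that deleting certified training points leave the model exactly unchanged. The sharpest compression bounds need a similar invariance. We remove this requirement for solvers with randomized steps, such as noisy gradient descent on any nonconvex loss. Our certificate counts only the points that are uncertified or whose accumulated gradient exceeds a threshold, although every point may move the model. It holds at every sample size, contains the original guarantee, and follows an explicit curve that we prove optimal whenever the certified robustness probability is at least one half.**

## I. INTRODUCTION

A barrier function can certify that a neural ordinary differential equation (NODE) is robust at a given input. Yang et al. [21] showed that such certificates generalize from the training set to unseen data.

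Their theorem assumes that certified training points have no influence on the solution. Their training loss, however, includes a cross-entropy term to which every point contributes, so deleting a certified point generally moves the model. This paper gives a guarantee that tolerates such influence. Existing tools fall into three groups:

1) *Compression bounds* [4, 5, 11] control the risk by $r/n$ plus a small remainder, where $r$ counts the support points and failures among $n$ samples. The bound of Campi and Garatti [5] is tight [19], and a remainder of order $n^{-1/2}$ is attainable [10]. A point with arbitrarily small influence counts in full.
2) *Information bounds* for noisy gradient methods [15, 16, 18] allow all points to have influence. They charge it additively, so a constant influence per point leaves a constant bound even at zero training error.
3) *Privacy-based bounds* [8, 17, 20] can be multiplicative. When only a Gaussian privacy guarantee is used, the multiplier must deteriorate as the confidence grows (Remark 3).

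Our key idea is to compare the training run with a fictitious run on *additional* samples. If the true risk were large, failing points could be added at a controlled cost in likelihood. Exchangeability then makes it unlikely that the real points all pass. The added points push the model in a common direction, which would make the cost quadratic in their number. We cancel this push with a second, reweighted population, and the remaining linear cost is optimal. Our contributions are:

- A finite-sample certificate in which points of bounded influence are not counted (Theorem 1);
- An explicit version in which the influence threshold is chosen after training (Corollary 1);
- A matching lower bound for the certified curve (Theorem 2).

**Contextualization of contributions.** Theorem 1 implies [21, Theorem 2]. Under exact invariance, the bound of [5] cannot be uniformly improved. Our advance over [5, 10] is a sharp certificate when all $n$ points are support points and those bounds are vacuous.

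Several ingredients are borrowed. Adding exchangeable samples is the classical ghost-sample idea, and counting deletable subsets is standard for compression [4, 6, 19]. Tracking and truncating per-sample gradient norms comes from individual privacy accounting [9, 14]. The function $a$ below comes from the Kearns–Saul inequality [2, 13]. To our knowledge, the cancellation argument (Lemma 1) and the resulting optimal curve are new.

Sec. II recalls the setting and Sec. III describes the solvers. Sec. IV states the results, Sec. V evaluates them numerically, and Sec. VI concludes. Proofs are in the Appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbb 1(\cdot)$ for the indicator, $\|\cdot\|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and $\mathrm{kl}(p\|u)$ for the binary relative entropy. All maps are assumed measurable.

## II. PRELIMINARIES

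### A. Barrier-certified NODEs

A NODE classifier integrates $\dot z=f_\theta(z)$ from an embedding of the input $x$ and outputs the scores $Wz(T)$. For a sample $\xi=(x,y)$, the barrier used in [21] is $h_y(z)=[Wz]_y-\max_{k\ne y}[Wz]_k$.

Let $\Theta_\xi$ be the set of parameters for which the barrier conditions of [21] hold at $\xi$ under all admissible perturbations. Let $\hat\Theta_\xi$ be its checkable version, which uses margins and finitely many perturbations. We say that $\theta$ *certifies* $\xi$ if $\theta\in\hat\Theta_\xi$.

The dataset $\mathcal D_n=\{\xi_i\}_{i\in[n]}$ is i.i.d. with law $\mathbb P$. The training objective $\sum_i\ell(\theta,\xi_i)$ combines cross-entropy with hinge penalties for the barrier conditions.

**Definition 1** ([21])**.** The robustness probability is $V(\theta)=\mathbb P(\xi:\theta\in\Theta_\xi)$. The robustness rate $\hat V(\theta)$ is the fraction of training points certified by $\theta$. We call $1-V(\theta)$ the *risk*.

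The only property of these sets that we use is the soundness assumption of [21].

**Assumption 1.** *$\hat\Theta_\xi\subseteq\Theta_\xi$ for every $\xi\in\mathcal D_n$.*

### B. The existing guarantee

Call a map $\mathcal A$ from datasets to parameters *deletion invariant* if $\mathcal A(\mathcal D\setminus S)=\mathcal A(\mathcal D)$ whenever $\mathcal A(\mathcal D)$ certifies all of $S\subseteq\mathcal D$. This is Assumption 2 of [21].

Let $\theta_n=\mathcal A(\mathcal D_n)$ for such a map. Let $r_n$ be the size of a subsample that reproduces $\theta_n$ and contains every uncertified point. Theorem 2 of [21] states that if $\kappa(0)=1$ and

$$\sum_{r:\,\kappa(r)<1}\binom nr(1-\kappa(r))^{n-r}\le\beta, \tag{1}$$

then $V(\theta_n)\ge\hat V(\theta_n)-\kappa(r_n)$ with probability at least $1-\beta$.

## III. METHODOLOGY

### A. Solvers with randomized steps

A solver runs $J\ge0$ rounds and produces a transcript $O=(O_1,\dots,O_J)$. In round $t$, each sample contributes a vector $\gamma_t(\xi;O_{<t})\in\mathbb R^{d_t}$. The solver draws $O_t$ from a density

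$$q_t(\,\cdot\mid v_t,O_{<t}),\qquad v_t=\sum_{i\in[n]}\gamma_t(\xi_i;O_{<t}), \tag{2}$$

with respect to a fixed $\sigma$-finite measure. It then returns $\theta_n=\mathcal A(\mathcal D_n;O)$.

**Assumption 2.**

1) *Each $q_t(\cdot\mid v,o_{<t})$ is positive and has mass at most one for all $v\in\mathbb R^{d_t}$. Its mass is one at the inputs that can occur in (2).*
2) *The function $v\mapsto\ln q_t(o_t\mid v,o_{<t})+\frac12\|v\|^2$ is convex.*
3) *For each transcript $o$, the map $\mathcal A(\cdot\,;o)$ is deletion invariant.*

Condition 3 is automatic when the output is computed from the transcript alone. The assumption covers the following solvers.

- *The solvers of [21].* Take $J=0$.
- *Noisy gradient methods.* Take $\gamma_t(\xi)=-\nabla\ell(\theta^{(t-1)},\xi)/\sigma_t$ and $O_t\sim\mathcal N(v_t,I)$. The iterate $\theta^{(t)}$ may be any function of $O_1,\dots,O_t$, which permits momentum and adaptive step sizes. No convexity, smoothness or clipping is needed, and the gradient may include an attack on the current model.
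- *Other randomized updates.* Examples are additive noise whose density $\varphi$ satisfies $\nabla^2\ln\varphi\succeq-I$, and random signs with probabilities $e^{\pm v_j}/(2\cosh v_j)$, as in [1].

Any of the last two may be followed by a deletion-invariant refinement. Independently sampled minibatch memberships and random input perturbations are handled by including them in $\xi$.

### B. Counting influential points

**Definition 2.** The *energy* of training point $i$ is $\tau_i=\sum_{t}\|\gamma_t(\xi_i;O_{<t})\|^2$. For $\mu\ge0$, let

$$r_\mu=\#\{i\in[n]:\ \theta_n\notin\hat\Theta_{\xi_i}\ \text{ or }\ \tau_i>\mu^2\}.$$

These counts are read from a single run. A point below the threshold is not counted if it is certified. A point above it counts once, however large its gradients are.

## IV. THEORETICAL ANALYSIS

### A. Certified robustness bound

For $R\in(0,1)$, define

$$a(R)=(1-R)\sqrt{\frac{2\ln\frac{1-R}{R}}{1-2R}},\qquad G_\mu(R)=R\exp\!\Big(-\mu\,a(R)-\frac{\mu^2}{2}\Big). \tag{3}$$

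By continuity, set $a(1/2)=1$, $a(1)=0$ and $G_\mu(0)=0$. With $\omega=R^2/(1-R)^2$ we have $a(R)^2=\ln\omega/(\omega-1)$, so $a$ is decreasing. Hence $G_\mu$ is continuous and strictly increasing, and $G_0(R)=R$.

For $u\in(0,1)$, let

$$\Psi_\mu(r,u)=\min_{0\le m\le n-r}\ c_\mu(m,u)\,\frac{\binom nm}{\binom{n-r}{m}}\,(1-u)^m, \tag{4}$$

where $c_0=1$ and $c_\mu(m,u)=\sqrt{1+12(m+1)u}$ for $\mu>0$.

**Main result.** Probabilities below are over both the data and the solver's randomness.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $\mu\ge0$ and $\beta\in(0,1)$. Suppose $\kappa:\{0,\dots,n\}\to(0,1]$ satisfies $\sum_{r:\kappa(r)<1}\Psi_\mu(r,\kappa(r))\le\beta$. Then, with probability at least $1-\beta$,*

$$G_\mu\big(1-V(\theta_n)\big)\le\min_{r\ge r_\mu}\kappa(r). \tag{5}$$

**Corollary 1.** *Under the same assumptions, let*

$$L_r=\ln\frac{21(r+2)^4\ln(en)}{\beta},\qquad \bar\kappa(r)=\frac{r+2}{r+1}\cdot\frac{r+\sqrt{2rL_r}+3L_r}{n}.$$

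*With probability at least $1-\beta$, simultaneously for all $\mu\ge0$, we have $G_\mu(1-V(\theta_n))\le\bar\kappa(r_\mu)$. In particular, whenever $\bar\kappa=\bar\kappa(r_\mu)\le e^{-\mu^2/2}$,*

$$V(\theta_n)\ \ge\ 1-\bar\kappa\,\exp\!\Big(\mu\sqrt{2\ln(1/\bar\kappa)}-\frac{\mu^2}{2}\Big). \tag{6}$$

*Remark 1 (Recovering [21]).* Take $J=0$ and $\mu=0$. Choosing $m=n-r$ in (4) shows that every $\kappa$ satisfying (1) is admissible. The subsample of Sec. II-B contains all uncertified points, so (5) gives $V(\theta_n)\ge1-\kappa(r_n)\ge\hat V(\theta_n)-\kappa(r_n)$.

*Remark 2 (No additive cost).* Suppose all training points are certified and have energy at most $\mu^2=o(\ln n)$. For fixed $\beta$, (6) bounds the risk by $n^{-1+o(1)}$, even if every point moves the model. The dimension and the number of rounds enter only through the observed energies.

*Remark 3 (Privacy alone is insufficient).* A Gaussian solver whose energies are capped at $\mu^2$ has a $\mu$-Gaussian differentially private transcript [7, 14]. This property does not imply Theorem 1. Appendix E gives an equally private algorithm whose risk is near $1/2$ while its training failure rate is below any prescribed $p>0$, with a probability that does not decay in $n$.

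### B. Optimality

We now consider all problems, that is, all choices of $\mathbb P$, $\Theta_\xi$ and $\hat\Theta_\xi$, that satisfy Assumption 1. Fix $n$, $\mu$ and $\beta<1/2$. A nondecreasing function $\bar R$ is *valid* for a class of solvers if $1-V(\theta_n)\le\bar R(r_\mu)$ with probability at least $1-\beta$, for every such problem and every solver in the class.

**Theorem 2.** *Let $1\le r<n$.*

1) *Suppose $G_\mu(R_*)=r/n$ and $R_*\le1-r/n$. Every function valid under Assumption 2 satisfies $\bar R(r)\ge R_*$.*
2) *Every function valid for solvers with Gaussian noise satisfies $\bar R(r)\ge\Phi(\Phi^{-1}(r/n)+\mu)$.*

The restriction $R_*\le1-r/n$ holds whenever $R_*\le1/2$, since $r/n\le R_*$.

*Remark 4 (The bounds match).* The ratio $G_\mu(R)/R$ is nondecreasing. When $r_\mu=r$, Corollary 1 therefore certifies a risk of at most

$$R_*\,\frac{n\bar\kappa(r)}{r}=R_*\Big(1+O\big(\sqrt{L_r/r}+L_r/r\big)\Big),$$

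with an absolute constant. In the range of part 1, $G_\mu$ is thus the optimal curve for every $\mu$.

For fixed $\mu$ and $p\to0$, the normal tail asymptotics give

$$\Phi(\Phi^{-1}(p)+\mu)\sim p\exp\big(\mu\sqrt{2\ln(1/p)}-\mu^2/2\big).$$

Hence (6) is optimal up to a factor $1+o(1)$ even for Gaussian noise, provided $r/n\to0$ and $L_r=o(r)$.

## V. NUMERICAL ILLUSTRATION

Table I shows the largest fraction $r_\mu/n$ that certifies $V(\theta_n)\ge0.9$ as $n\to\infty$. The entries are evaluations of formulas; no network was trained.

The first row solves $\mathrm{kl}(r/n\,\|\,0.1)=\mu^2/2$, which is what a PAC-Bayes bound gives when charged $\mu^2/2$ nats per point. The last row is the ceiling that Theorem 2 places on any certificate specialized to Gaussian noise.

TABLE I: Largest counted fraction that certifies a robustness probability of 90%.

| | $\mu=0$ | $\mu=0.1$ | $\mu=0.25$ | $\mu=0.5$ | $\mu=1$ |
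|---|---|---|---|---|---|
| Additive information bound | 10% | 7.1% | 3.4% | none | none |
| **Theorem 1** | **10%** | **8.1%** | **5.7%** | **3.1%** | **0.74%** |
| Ceiling for Gaussian noise | 10% | 8.4% | 6.3% | 3.7% | 1.1% |

## VI. CONCLUSIONS

For solvers with randomized steps, exact support sets can be replaced by an observed influence threshold, at a price given by $G_\mu$. The result has three limits:

- It does not cover noiseless training that lacks deletion invariance.
- Its remainder carries a logarithmic factor that [10] avoids under exact invariance.
- The extremal solver of Theorem 2 is not Gaussian, and it uses the freedom to have mass below one at inputs that never occur. For Gaussian noise at constant risk, the gap between the last two rows of Table I is not closed here.

## APPENDIX

### A. The cancellation lemma

Stack the rounds, writing $v=(v_1,\dots,v_J)$ and $q(o\mid v)=\prod_tq_t(o_t\mid v_t,o_{<t})$. Call a map $v(o)$ *causal* if each $v_t$ depends only on $o_{<t}$. Integrating from the last round to the first gives

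$$\int q(o\mid v(o))\,do\le1\qquad\text{for every causal }v. \tag{7}$$

For fixed $o$ and $v$, and any square-integrable random vector $U$ of mean zero, condition 2 of Assumption 2 and Jensen's inequality give

$$\mathbb E\ln q(o\mid v+U)\ge\ln q(o\mid v)-\tfrac12\mathbb E\|U\|^2. \tag{8}$$

**Lemma 1.** *Let $w(o)$ and $\gamma(\xi;o)$ be causal, with $\|\gamma(\xi;o)\|\le\mu$ for all $\xi$ and $o$. Let $B(o)$ be any set of samples depending on $o$. For $R\in(0,1)$ and i.i.d. $\xi_1,\dots,\xi_m\sim\mathbb P$, put $v(o)=w(o)+\sum_{i\le m}\gamma(\xi_i;o)$ and*

$$I_m=\mathbb E\int\mathbb 1\big(\mathbb P(B(o))\ge R\big)\prod_{i\le m}\mathbb 1\big(\xi_i\notin B(o)\big)\,q(o\mid v(o))\,do.$$

*Then, with $u=G_\mu(R)$, we have $I_m\le c_\mu(m,u)(1-u)^m$.*

*Proof.* If $\mu=0$, then $v=w$ does not depend on the samples, and (7) gives $I_m\le(1-R)^m$.

Let $\mu>0$. We may assume $R\ne1/2$, because $I_m$ is nonincreasing in $R$ and the claimed bound is continuous in $R$. We first prove that

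$$\binom{m+k}{k}u^k\,I_m\le1\qquad\text{for every integer }k\ge0. \tag{9}$$

The case $k=0$ follows from (7). For $k\ge1$, write $a=a(R)$ and set

$$c=\frac{1-R}{1-2R},\qquad H=(1-2R)\ln\frac{1-R}{R},\qquad\lambda=\frac{k\mu a}{2H},\qquad s=\frac{kc}{\lambda}.$$

Here $H=\mathrm{kl}(1-R\,\|\,R)>0$ and $a^2=2c^2H$. Therefore

$$\lambda H=\tfrac12s^2\lambda\mu^2=\tfrac12k\mu a. \tag{10}$$

*Step 1: the fictitious run.* Draw $N\sim\mathrm{Poisson}(\lambda)$. Independently draw $\xi_{m+1},\dots,\xi_{m+k}$ and $\eta_1,\dots,\eta_N$ from $\mathbb P$. Define

$$U(o)=\sum_{j=m+1}^{m+k}\gamma(\xi_j;o)-s\sum_{l\le N}\gamma(\eta_l;o)+(s\lambda-k)\int\gamma(\xi;o)\,\mathbb P(d\xi).$$

Given these draws, assign to $o$ the density $q(o\mid v(o)+U(o))$. The input is causal, so the resulting joint measure $\mathbb Q$ has mass at most one by (7). The input is also symmetric in $\xi_1,\dots,\xi_{m+k}$.

Consider the events $\{j\in[m+k]:\xi_j\in B(o)\}=K$, indexed by the $k$-element subsets $K$ of $[m+k]$. They are disjoint and have equal mass. If $E$ denotes the event for $K=\{m+1,\dots,m+k\}$, then

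$$\mathbb Q(E)\le\binom{m+k}{k}^{-1}. \tag{11}$$

*Step 2: cancelling the mean.* Fix $o$ with $\mathbb P(B)\ge R$, where $B=B(o)$, and fix $\xi_1,\dots,\xi_m\notin B$. Let $P_B=\mathbb P(\cdot\mid B)$. Since $RP_B\le\mathbb P$, there is a probability measure $P'$ with

$$\mathbb P=RP_B+(1-R)P'.$$

Define $\tilde P=(1-R)P_B+RP'$. Its density $f=d\tilde P/d\mathbb P$ is bounded above and away from zero. Direct calculation and the log-sum inequality give, respectively,

$$P_B-\mathbb P=c\,(\tilde P-\mathbb P),\qquad\int\ln f\,d\tilde P\le H.$$

Let $\tilde{\mathbb E}$ denote expectation when $\xi_{m+1},\dots,\xi_{m+k}$ have law $P_B$, the $\eta_l$ have law $\tilde P$, and $N$ keeps its law. Since $s\lambda=kc$,

$$\tilde{\mathbb E}U=k\int\gamma\,d(P_B-\mathbb P)-s\lambda\int\gamma\,d(\tilde P-\mathbb P)=0.$$

Adding the variances of the i.i.d. sum and the compound Poisson sum gives $\tilde{\mathbb E}\|U\|^2\le(k+s^2\lambda)\mu^2$. By a change of measure, Jensen's inequality, (8) and (10),

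$$\begin{aligned}
\mathbb E\big[\mathbb 1(\xi_{m+1},\dots,\xi_{m+k}\in B)\,q(o\mid v+U)\big]
&=\mathbb P(B)^k\,\tilde{\mathbb E}\Big[q(o\mid v+U)\prod_{l\le N}f(\eta_l)^{-1}\Big]\\
&\ge R^k\,q(o\mid v)\exp\!\Big(-\lambda H-\tfrac12(k+s^2\lambda)\mu^2\Big)\\
&=u^k\,q(o\mid v).
\end{aligned}$$

This change of measure is made separately for each $o$, so it need not be causal. Integrating over $o$ and $\xi_1,\dots,\xi_m$ gives $\mathbb Q(E)\ge u^kI_m$. Together with (11), this proves (9).

*Step 3: choosing $k$.* The numbers $\binom{m+k}{k}u^k(1-u)^{m+1}$, $k\ge0$, form a negative binomial law with variance $(m+1)u/(1-u)^2$. Let $\pi_*$ be the largest of them.

Adding an independent uniform variable on $[0,1]$ raises the variance by $1/12$ and produces a density bounded by $\pi_*$. Any such density has variance at least $1/(12\pi_*^2)$. Hence $\pi_*^{-2}\le1+12(m+1)u/(1-u)^2$. Applying (9) at the maximizing $k$ gives

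$$I_m\le\frac{(1-u)^{m+1}}{\pi_*}\le\sqrt{1+12(m+1)u}\;(1-u)^m.\qquad\blacksquare$$

### B. Proof of Theorem 1

Since $G_\mu\le1$, a union bound over $r$ reduces the theorem to the following claim: for all $r$ and $u\in(0,1)$,

$$\Pr\big(r_\mu\le r,\ G_\mu(1-V(\theta_n))>u\big)\le\Psi_\mu(r,u). \tag{12}$$

The event is empty if $u\ge G_\mu(1)$. Otherwise let $R=G_\mu^{-1}(u)\in(0,1)$.

Fix $m\le n-r$. For $S\subseteq[n]$ with $|S|=m$, let $E_S$ be the event that $1-V(\theta_n)\ge R$ and that no index in $S$ is counted in $r_\mu$. Condition on $\mathcal D'=\{\xi_i\}_{i\notin S}$, and define

$$w(o)=\sum_{i\notin S}\gamma(\xi_i;o),\qquad B(o)=\{\xi:\mathcal A(\mathcal D';o)\notin\Theta_\xi\},$$

$$\bar\gamma_t(\xi;o_{<t})=\gamma_t(\xi;o_{<t})\,\mathbb 1\Big(\sum_{t'\le t}\|\gamma_{t'}(\xi;o_{<t'})\|^2\le\mu^2\Big).$$

The maps $w$ and $\bar\gamma$ are causal, and $\|\bar\gamma\|\le\mu$ everywhere. On $E_S$, three facts hold:

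1) The points in $S$ are certified, so $\theta_n=\mathcal A(\mathcal D';O)$ by condition 3 of Assumption 2. Thus $\mathbb P(B(O))=1-V(\theta_n)\ge R$.
2) By Assumption 1, $\xi_i\notin B(O)$ for $i\in S$.
3) Since $\tau_i\le\mu^2$, we have $\bar\gamma(\xi_i;O)=\gamma(\xi_i;O)$ for $i\in S$.

Given the data, $O$ has density $q(o\mid w(o)+\sum_{i\in S}\gamma(\xi_i;o))$. By fact 3, replacing $\gamma$ with $\bar\gamma$ in the sum over $S$ does not change this density on $E_S$. Facts 1 and 2 then give $\Pr(E_S\mid\mathcal D')\le I_m$, with $I_m$ defined from $w$, $\bar\gamma$ and $B$. Lemma 1 yields

$$\Pr(E_S)\le c_\mu(m,u)(1-u)^m.$$

On the event in (12), at least $\binom{n-r}{m}$ of the $\binom nm$ events $E_S$ occur. Markov's inequality and minimization over $m$ prove (12). $\blacksquare$

### C. Proof of Corollary 1

The Kearns–Saul inequality ([13], proved in [2]) states that for $R\in(0,1)$ and all real $s$,

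$$Re^{s(1-R)}+(1-R)e^{-sR}\le\exp\frac{(1-2R)s^2}{4\ln((1-R)/R)},$$

with the limiting value at $R=1/2$. Put $a=a(R)$, $b=a(1-R)$ and $s=-(a+b)t$. The inequality becomes

$$Re^{-at-t^2/2}+(1-R)e^{bt-t^2/2}\le1\qquad(t\in\mathbb R). \tag{13}$$

Taking $t=-a$ shows that $a\le\sqrt{2\ln(1/R)}$. Consequently, for $R\in(0,1]$,

$$\exp\!\Big(-\tfrac12\big(\sqrt{2\ln(1/R)}+\mu\big)^2\Big)\le G_\mu(R)\le\exp\!\Big(-\tfrac12(a+\mu)^2\Big). \tag{14}$$

The left inequality shows that (6) follows from the first assertion of the corollary, which we now prove.

*A single threshold.* Fix $r$, and write $L=L_r$, $w=\sqrt{2rL}+3L$, $x=r+w$ and $u_r=x/n$. Values of $r$ with $u_r\ge1$ cannot produce a violation, so assume $u_r<1$.

For $\lambda\in(0,1)$, multiply the numerators $\binom nm(1-u_r)^m$ and the denominators $\binom{n-r}{m}$ in (4) by $\lambda^m(1-\lambda)^{n-m}$, and sum over $m$. The smallest ratio is at most the ratio of the sums, which is at most $(1-\lambda u_r)^n/(1-\lambda)^r$.

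The infimum over $\lambda$ is the binomial Chernoff bound $e^{-n\,\mathrm{kl}(r/n\|u_r)}$, which is at most $e^{-w^2/(2x)}$ [3]. Expanding the square shows that $w^2\ge2Lx+Lw$. Hence, for every $\mu$,

$$\Psi_\mu(r,u_r)\le\sqrt{13+12x}\;e^{-Lw/(2x)}\,e^{-L}.$$

If $w\le r$, the factor multiplying $e^{-L}$ is at most $\sqrt{13+24r}\le3(r+2)$.

If $w>r$, then $w\le\sqrt{2wL}+3L\le w/2+4L$, so $x<2w\le16L$. The factor is then at most $\sqrt{13+192L}\,e^{-L/4}<14$. In both cases,

$$\Psi_\mu(r,u_r)\le7(r+2)e^{-L_r}. \tag{15}$$

*All thresholds.* Let $M=\sqrt{2\ln(en)}$ and $\delta_r=1/((r+2)M)$. The grid $\{j\delta_r:1\le j\le\lceil M/\delta_r\rceil\}$ has at most $3(r+2)\ln(en)$ points. By (12) and (15), outside an event of probability at most $\sum_r\beta/(r+2)^2<\beta$, there is no $r$ and no point $\mu'$ of its grid with

$$r_{\mu'}\le r\quad\text{and}\quad G_{\mu'}(1-V(\theta_n))>u_r. \tag{16}$$

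Suppose that $G_\mu(R)>\bar\kappa(r)=\frac{r+2}{r+1}u_r$ for some $\mu$, where $r=r_\mu$ and $R=1-V(\theta_n)$. Since $u_r>1/n$, the right inequality of (14) gives $a(R)+\mu\le M$. Choose a grid point $\mu'\in[\mu,\mu+\delta_r]$. Then $r_{\mu'}\le r$, and

$$G_{\mu'}(R)\ge e^{-\delta_rM-\delta_r^2/2}\,G_\mu(R)\ge\frac{r+1}{r+2}\,G_\mu(R)>u_r.$$

The middle step uses $z+z^2/2\le-\ln(1-z)$ with $z=1/(r+2)$. Thus any violation implies (16). $\blacksquare$

### D. Proof of Theorem 2

*Part 1: the extremal update.* Write $R=R_*$, $a=a(R)$ and $b=a(1-R)$, and let

$$p_0(t)=Re^{-at-t^2/2},\qquad\psi(t)=(1-R)e^{bt-t^2/2}.$$

By (13), $p_0+\psi\le1$, with equality at $t=0$. Since $a^2-b^2=2\ln\frac{1-R}{R}$, we have $p_0(b-a)=1-R$ and $\psi(b-a)=R$. So equality also holds at $t=b-a$. Put $t_0=\max(0,b-a)$ and

$$p_1(t)=\begin{cases}\psi(t),&t\le t_0,\\1-p_0(t),&t\ge t_0.\end{cases}$$

Then $p_1>0$ and $p_0+p_1\le1$, with equality on $\{0\}\cup[t_0,\infty)$. The function $p_1$ is continuously differentiable, because $p_0+\psi$ is maximal at $t_0$.

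We claim that $\ln p_j(t)+t^2/2$ is convex for $j=0,1$. It is linear for $j=0$, and also for $j=1$ on $t\le t_0$. For $t\ge t_0$, put $x=a+t$. Differentiation gives

$$\big(\ln(1-p_0)\big)''+1=\frac{1-(1+x^2)p_0}{(1-p_0)^2}.$$

This is nonnegative at $t_0$, where $\ln(1-p_0)$ touches $\ln\psi$ from above. Moreover, $(1+x^2)p_0$ is a constant multiple of $(1+x^2)e^{-x^2/2}$, which decreases for $x\ge1$. Since $x\ge\max(a,b)\ge1$, the claim follows.

Finally, $\mu\ge t_0$. Indeed, if $t_0>0$, then $p_0(\mu)=r/n\le1-R=p_0(t_0)$, and $p_0$ is decreasing on $[0,\infty)$.

*The problem and the solver.* Let $\mathbb P$ be uniform on $[d]$, and let $e_1,\dots,e_d$ be the standard basis. Use one round, with $\gamma_1(\xi)=\mu e_\xi$ and

$$q_1(o\mid v)=\prod_{j\le d}p_{o_j}(v_j),\qquad o\in\{0,1\}^d.$$

Return $\theta_n=O$, and set $\Theta_\xi=\hat\Theta_\xi=\{\theta:\theta_\xi=1\}$. Every input that can occur has coordinates in $\{0,\mu,2\mu,\dots\}$, where $p_0+p_1=1$. Thus Assumptions 1 and 2 hold.

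Every energy equals $\mu^2$, so $r_\mu=\#\{i:O_{\xi_i}=0\}$. Let $d\to\infty$ with $n$ fixed. The risk converges in probability to $p_0(0)=R$. The samples are distinct with probability tending to one, so $r_\mu$ converges in law to $\mathrm{Binomial}(n,r/n)$.

A binomial variable with integer mean $r$ is at most $r$ with probability at least $1/2$ [12]. If $\bar R(r)<R$, the certificate would therefore fail with probability at least $1/2-o(1)>\beta$.

*Part 2.* Use the same $\mathbb P$ and $\gamma_1$, with $\theta_n=O\sim\mathcal N(v,I)$. Let $\Theta_\xi=\hat\Theta_\xi=\{\theta:\theta_\xi\ge\Phi^{-1}(r/n)+\mu\}$. The risk converges to $\Phi(\Phi^{-1}(r/n)+\mu)$, and $r_\mu$ again converges to $\mathrm{Binomial}(n,r/n)$. The same argument applies. $\blacksquare$

### E. The example in Remark 3

We use adjacency by adding or removing one sample. By [7], an algorithm is $\mu$-Gaussian differentially private if and only if it is $(\epsilon,\delta_\mu(\epsilon))$-differentially private for all $\epsilon\ge0$, where

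$$\delta_\mu(\epsilon)=\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\,\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big).$$

This function is positive and decreasing.

Fix $\mu>0$ and $p\in(0,1/2)$. Put $\epsilon_0=\ln(1/p)$ and $\delta=\delta_\mu(\epsilon_0)$. In the problem of part 1 above, output the all-ones vector with probability $1-\delta$. Otherwise output independent bits, where bit $j$ is zero with probability $p/2$ if $j$ occurs in the data and with probability $1/2$ if it does not.

This algorithm is both $(\epsilon_0,0)$-private and $(0,\delta)$-private, so it is $\mu$-Gaussian differentially private. Let $d\to\infty$ and then $n\to\infty$. On the branch of probability $\delta$, its risk tends to $1/2$ and its training failure rate tends to $p/2$. For $p<G_\mu(1/2)$ and $\beta<\delta$, it therefore violates the conclusion of Corollary 1, with $r_\mu$ read as the number of training failures. $\blacksquare$
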